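# Pseudo-monotone operators far from every rescaled monotone operator, with application to the Frank–Wolfe method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The usual examples of pseudo-monotone operators are monotone operators multiplied by a positive function, or limits of such products. We show that these examples do not represent the class. We characterize the limits by inequalities along cycles, and prove that a continuous pseudo-monotone operator can be rescaled to be monotone on any three points. In every real Banach space of dimension at least three, this can fail on four points. In every such space and for every $\varepsilon\in(0,1)$, we construct a smooth, Lipschitz, sequentially weakly continuous pseudo-monotone operator that no rescaled monotone operator approximates with relative error below $1-\varepsilon$. This is sharp, since the zero operator has relative error $1$. On a convex body in $\mathbb R^d$, $d\ge3$, the limits are nowhere dense among continuous pseudo-monotone operators in the uniform norm. Finally, the Frank–Wolfe method ignores positive factors and is known to converge for $C^1$ monotone operators under vanishing nonsummable step-sizes. We show that it fails for a smooth strongly pseudo-monotone operator on a tetrahedron, for all sufficiently small step-sizes and an open set of starting points.

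**Keywords** Banach space · Variational inequality problem · Pseudo-monotone mapping · Rescaled monotone mapping · Frank–Wolfe method

## 1 Introduction

Let $E$ be a real Banach space, $E^*$ its dual, and $C\subset E$ a nonempty closed convex set. For an operator $\mathcal F:C\to E^*$, the *variational inequality problem* (VIP) asks for $x\in C$ with

$$\langle y-x,\mathcal Fx\rangle\ge0,\quad\forall y\in C.\tag{1}$$

Standard references are [7, 17].

The projection methods of Korpelevich [18] and Tseng [26] were designed for monotone operators. Much later work extends them to the pseudo-monotone operators of Karamardian [15]; see, for example, [4]. Recently, Sunthrayuth, Muangchoo, Jolaoso and Oyewole [24] studied the following scheme for the minimum-norm solution in 2-uniformly convex and uniformly smooth spaces:

$$\begin{cases}w_n=J^{-1}(Jx_n+\theta_n(Jx_{n-1}-Jx_n)),\\ y_n=\Pi_CJ^{-1}(Jw_n-\lambda_n\mathcal Fw_n),\\ x_{n+1}=J^{-1}\big((1-\alpha_n-\beta_n)Jw_n+\beta_n(Jy_n-\lambda_n(\mathcal Fy_n-\mathcal Fw_n))\big).\end{cases}\tag{2}$$

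Here $J$ is the duality mapping, $\Pi_C$ is the generalized projection and $\lambda_n$ is an adaptive step-size. Their main theorems assume that $\mathcal F$ is pseudo-monotone, Lipschitz and sequentially weakly continuous.

What such an extension gains depends on how large the pseudo-monotone class really is. The examples in [24] that go beyond monotonicity are the gradient of a fractional objective and the two operators

$$\mathcal Fx=\Big(\|x\|+\frac1{\|x\|+1}\Big)x,\qquad\mathcal Fx=e^{-x_1^2}(x_1,0,0,\dots)$$

on $\ell_2$. These two have the form

$$\mathcal Fx=g(x)Mx,\qquad g>0,\quad M\text{ monotone}.\tag{3}$$

We call such operators *rescaled monotone*. The factor $g$ does not change the solutions of (1), and in a projection step it acts as a change of step-size.

The form (3) also suits the anchoring term governed by $\alpha_n$ in (2). Adding $\alpha(Jx-u^*)$ with a constant weight $\alpha>0$ can destroy pseudo-monotonicity (see [7, Chapter 12] and [25]). Adding $\alpha g(x)(Jx-u^*)$ to an operator of the form (3) never does.

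An exact representation (3) is too much to expect in general. Already for functions, de Finetti [6] and Fenchel [8] showed that a family of convex level sets need not come from a convex function. But that obstruction disappears under approximation, as Kannai [14] showed; see also Afriat [1]. At the other extreme, Bianchi, Hadjisavvas and Schaible [3] proved that if $\mathcal F$ and $-\mathcal F$ are both pseudo-monotone on $\mathbb R^d$, then (3) holds with $M$ affine and skew. John [13] studied monotonicity with positive weights for finite demand data. Finite data do not settle the matter, because they need not extend to a pseudo-monotone operator on a convex set.

This leads to the following question.

> *Is every continuous pseudo-monotone operator a limit of rescaled monotone operators?*

A positive answer would reduce to the monotone case every statement that is stable under positive factors and limits. We prove that the answer is negative, by the largest possible margin.

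- The limits are exactly the pseudo-monotone operators that satisfy a family of cycle inequalities (Theorem 3.2). For continuous operators, the inequalities on three points always hold (Proposition 3.3).
- In every Banach space of dimension at least three, a four-point inequality can fail, and the relative distance to the rescaled monotone operators can be arbitrarily close to $1$ (Theorem 3.5). The examples have all the regularity assumed in [24].
- On a convex body in $\mathbb R^d$, $d\ge3$, the limits form a nowhere dense set of continuous pseudo-monotone operators. In the plane they form a proper subset with nonempty interior (Theorem 3.8).
- The difference matters for algorithms. Hough's convergence theorem for the Frank–Wolfe method [11] covers all positive multiples of $C^1$ monotone operators. It does not extend to smooth strongly pseudo-monotone operators (Theorem 4.2).

We know of no earlier example of a continuous pseudo-monotone operator on a convex set that is not such a limit.

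Section 2 collects definitions and known lemmas. Section 3 proves the structural results. Section 4 returns to the test problems of [24] and treats the Frank–Wolfe method.

## 2 Preliminaries

We write $\langle x,x^*\rangle$ for the duality pairing. On $\mathbb R^d$ it is the Euclidean inner product. An operator $\mathcal F:C\to E^*$ is called

1. *monotone* if $\langle y-x,\mathcal Fy-\mathcal Fx\rangle\ge0$ for all $x,y\in C$;
2. *pseudo-monotone* if $\langle y-x,\mathcal Fx\rangle\ge0$ implies $\langle y-x,\mathcal Fy\rangle\ge0$;
3. *strongly pseudo-monotone* if, for some $\mu>0$, $\langle y-x,\mathcal Fx\rangle\ge0$ implies $\langle y-x,\mathcal Fy\rangle\ge\mu\|y-x\|^2$.

Let $\mathcal R(C)$ be the set of operators of the form (3) on $C$. No continuity is required of $g$ or $M$. Let $\overline{\mathcal R}(C)$ be its closure in the topology of pointwise convergence.

**Remark 1** Pseudo-monotonicity is preserved under multiplication by a positive function. It is also preserved by $\mathcal F\mapsto P^*\mathcal FP$ for a bounded linear map $P$. Exchanging $x$ and $y$ in the definition gives

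$$\langle y-x,\mathcal Fx\rangle>0\ \Longrightarrow\ \langle y-x,\mathcal Fy\rangle>0.\tag{4}$$

**Lemma 2.1** ([5]; see also [20]) *Let $K\subset E^*$ be nonempty, convex and weak\* compact, and let $\Gamma\subset E\times K$ be a monotone set. For every $y\in E$ there is $y^*\in K$ such that $\Gamma\cup\{(y,y^*)\}$ is monotone.*

By Zorn's lemma, every monotone map on a finite subset of $E$ therefore extends to a bounded monotone map $T:E\to E^*$.

**Lemma 2.2** ([19]) *A monotone map $T:\mathbb R^d\to\mathbb R^d$ is continuous almost everywhere.*

**Lemma 2.3** ([15, 17]) *Let $K$ be the convex hull of finitely many points, and let $\mathcal F$ be continuous and pseudo-monotone on $K$. There is $z\in K$ with $\langle x-z,\mathcal Fx\rangle\ge0$ for all $x\in K$.*

**Lemma 2.4** ([16]) *Let $\mathcal F:\mathbb R^d\to\mathbb R^d$ be $C^1$. Suppose that $\langle v,\mathcal F'(x)v\rangle>0$ whenever $v\ne0$ and $\langle v,\mathcal Fx\rangle=0$. Then $\mathcal F$ is pseudo-monotone.*

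Indeed, $t\mapsto\langle v,\mathcal F(x+tv)\rangle$ has positive derivative at each of its zeros. Once it is nonnegative, it stays nonnegative.

## 3 Main results

We use the following hypotheses.

- (H1) $C$ is a nonempty convex subset of a real Banach space $E$.
- (H2) $\mathcal F:C\to E^*$ is continuous and pseudo-monotone.
- (H3) $E=\mathbb R^d$ and $C$ is a *convex body*, that is, compact and convex with nonempty interior.

For any operator $\mathcal G$, call a pair $(x,y)$ an *ascent* if both $\langle y-x,\mathcal Gx\rangle$ and $\langle y-x,\mathcal Gy\rangle$ are positive. Its *ratio* is

$$\rho(x,y)=\frac{\langle y-x,\mathcal Gx\rangle}{\langle y-x,\mathcal Gy\rangle}.$$

By (4), for a pseudo-monotone operator it suffices to check that the numerator is positive.

A *cycle* is a sequence $x_0,x_1,\dots,x_N=x_0$ whose consecutive pairs are ascents. Its ratio is $\prod_{j<N}\rho(x_j,x_{j+1})$. We call the cycle *bad* if this ratio exceeds $1$.

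**Remark 2** Every ascent of a monotone operator has ratio at most $1$. Positive factors cancel in the ratio of a cycle. Also, being a bad cycle is an open condition on the finitely many values $\mathcal Gx_j$. Hence no member of $\overline{\mathcal R}(C)$ has a bad cycle.

The next lemma is a multiplicative form of the potential construction of Rockafellar [21] and Afriat [1]; compare [13].

**Lemma 3.1** *Let $\mathcal F$ be pseudo-monotone on a finite set $X$. There are weights $\lambda_x>0$ making $x\mapsto\lambda_x\mathcal Fx$ monotone on $X$ if and only if $X$ contains no bad cycle.*

*Proof* Necessity follows from Remark 2. For the converse, the inequality required of a pair $x,y$ is

$$\lambda_x\langle y-x,\mathcal Fx\rangle+\lambda_y\langle x-y,\mathcal Fy\rangle\le0.$$

It holds automatically if neither $(x,y)$ nor $(y,x)$ is an ascent. If $(x,y)$ is an ascent, it reads $\lambda_y\ge\rho(x,y)\lambda_x$.

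Let $\lambda_y$ be the largest product of ratios along a chain of ascents in $X$ ending at $y$, the empty chain having product $1$. Deleting a cycle from a chain does not decrease its product, so this maximum exists. Appending an ascent $(x,y)$ to an optimal chain for $x$ gives the required inequality. □

**Theorem 3.2** *Under (H1) and (H2), the following are equivalent.*

*(i) $\mathcal F$ has no bad cycle.*

*(ii) On every finite subset of $C$, $\mathcal F$ can be made monotone by positive weights.*

*(iii) $\mathcal F\in\overline{\mathcal R}(C)$.*

*Under (H3), they are also equivalent to:*

*(iv) $\mathcal F$ is a uniform limit on $C$ of operators $gM$, where $g:C\to(0,\infty)$ is continuous and $M:\mathbb R^d\to\mathbb R^d$ is $C^\infty$ with $\langle v,M'(x)v\rangle\ge\mu\|v\|^2$ for some $\mu=\mu(M)>0$.*

*Proof* Lemma 3.1 gives (i)⇔(ii), and Remark 2 gives (iii)⇒(i). The implication (iv)⇒(iii) is immediate.

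Assume (ii), and let $X\subset C$ be finite. Extend $x\mapsto\lambda_x\mathcal Fx$ to a monotone map $T$ by Lemma 2.1. Put $g=1/\lambda$ on $X$ and $g=1$ elsewhere. Then $gT=\mathcal F$ on $X$, which proves (iii).

It remains to prove (ii)⇒(iv). Translate so that $0\in\operatorname{int}C$. The operators $x\mapsto\mathcal F(tx)$ satisfy (ii) on $t^{-1}C$ and tend uniformly to $\mathcal F$ on $C$ as $t\uparrow1$. We may therefore assume that $\mathcal F$ is continuous and satisfies (ii) on a convex body $C'$ containing $C$ in its interior.

Fix $\varepsilon\in(0,1/8)$. Choose $r>0$ so that $C'$ contains the $3r$-neighborhood of $C$ and

$$\|\mathcal Fx-\mathcal Fy\|\le\varepsilon^2\quad\text{whenever }\|x-y\|\le3r.$$

Let $X$ be a finite $\varepsilon r$-net of $C'$. Let $T$ be a bounded monotone extension to $\mathbb R^d$ of the weighted operator on $X$. Put $K=\{y\in C:\|\mathcal Fy\|\ge\varepsilon\}$.

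Take $y\in K$ and $y'$ with $\|y'-y\|\le r$, and set $n=\mathcal Fy/\|\mathcal Fy\|$. Let $e$ be a unit vector with $\langle e,n\rangle\ge4\varepsilon$. Choose $x\in X$ with $y'-x=r(e+e')$ and $\|e'\|\le\varepsilon$. Then

$$\langle e+e',\mathcal Fx\rangle\ge3\varepsilon\|\mathcal Fy\|-2\varepsilon^2>0,$$

so monotonicity of $T$ gives

$$\langle e+e',Ty'\rangle>0.\tag{5}$$

Taking $e=n$ shows that $Ty'\neq0$. Put $n'=Ty'/\|Ty'\|$. If $\|n-n'\|\ge8\varepsilon$, then $e=(n-n')/\|n-n'\|$ satisfies $\langle e,n\rangle\ge4\varepsilon$ and $\langle e,n'\rangle\le-4\varepsilon$. This contradicts (5). Thus $Ty'$ lies in the open convex cone

$$\Lambda_y=\big\{v\neq0:\ \big\|v/\|v\|-n\big\|<8\varepsilon\big\}.$$

Let $\varphi$ be a smooth probability density supported in the ball of radius $r$ about $0$. By Lemma 2.2, $T*\varphi$ is well defined. It is smooth and monotone, and its value at each $y\in K$ lies in $\Lambda_y$. Since $K$ is compact, $M=T*\varphi+\mu I$ has the same property for small $\mu>0$.

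Choose $\eta>0$ with $\eta\le\varepsilon\|My\|$ on $K$, and put

$$g(y)=\frac{\|\mathcal Fy\|+\varepsilon}{\|My\|+\eta}.$$

Then $\|g(y)My-\mathcal Fy\|$ is at most $\varepsilon(1+9\|\mathcal Fy\|)$ on $K$ and at most $3\varepsilon$ on $C\setminus K$. This proves (iv). □

The next result shows where a counterexample cannot be found. Part (ii) is the counterpart of [1, 14], and part (iii) is a form of Rose's two-commodity theorem [22].

**Proposition 3.3** *Assume (H1) and (H2).*

*(i) On any three points of $C$, $\mathcal F$ can be made monotone by positive weights.*

*(ii) If $\mathcal F$ is the derivative of a real function, then $\mathcal F\in\overline{\mathcal R}(C)$.*

*(iii) If (H3) holds with $d=2$ and $\mathcal F$ has no zero, then $\mathcal F\in\overline{\mathcal R}(C)$.*

*Proof* (i) By (4) there are no cycles of length two. By Lemma 3.1 it suffices to treat a cycle $x_0,x_1,x_2,x_0$, with indices modulo $3$. Lemma 2.3 gives a convex combination $z=\sum\mu_jx_j$ with $\langle z-x_j,\mathcal Fx_j\rangle\le0$. This says that

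$$\mu_{j+1}\langle x_{j+1}-x_j,\mathcal Fx_j\rangle\le\mu_{j-1}\langle x_j-x_{j-1},\mathcal Fx_j\rangle,\qquad j=0,1,2.$$

All six pairings are positive. If one $\mu_j$ vanished, these inequalities would force all of them to vanish. So they are all positive, and multiplying the three inequalities shows that the ratio is at most $1$.

(ii) If $(x,y)$ is an ascent, (4) gives $\langle y-x,\mathcal Fu\rangle>0$ for every $u\in[x,y]$. The function therefore increases strictly along ascents, and there are no cycles. Apply Theorem 3.2.

(iii) Suppose a cycle exists. Perturb its vertices inside $C$ so that no three are collinear. The resulting polygon contains a simple closed polygon, traversed in the same direction. As in (ii), $\mathcal F$ makes an acute angle with the direction of each closed edge. At a corner it makes an acute angle with both edge directions, and hence with all directions between them.

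Along this polygon, $\mathcal F$ thus has the same winding number as the tangent, namely $\pm1$. So $\mathcal F$ vanishes inside, a contradiction. Theorem 3.2 applies again. □

We now construct the basic operator. Write points of $\mathbb R^3=\mathbb C\times\mathbb R$ as $(z,w)$, with $z=re^{i\theta}$. Fix compactly supported $C^\infty$ functions $\chi:(0,\infty)\to[0,2]$ and $\psi:\mathbb R\to[0,1]$ such that

- $|\chi'|\le1.1$ and $\chi(r)=r$ near $r=1$;
- $\psi$ is even, $\psi=1$ on $[-1,1]$ and $|\psi'|\le0.01$.

For an integer $m\ge2$ and $\omega>0$, define

$$\Phi(z,w)=\big((1-i\omega)z,\ w-q(z,w)\big),\qquad q(z,w)=\tfrac32\chi(r)\psi(w)\cos m\theta.\tag{6}$$

The term $q$ vanishes near the axis $z=0$. It leaves $\Phi$ monotone on each half-plane bounded by that axis, but destroys monotonicity across these half-planes. Pseudo-monotonicity tests only the directions orthogonal to $\Phi$, and a fast rotation forces these directions almost into the half-planes.

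**Lemma 3.4** *There is $\omega_0>0$, depending only on $\chi$ and $\psi$, with the following property. If $\omega\ge\omega_0m$, then $\Phi$ is $C^\infty$, Lipschitz and strongly pseudo-monotone on $\mathbb R^3$, and $\Phi(0)=0$.*

*Proof* Only strong pseudo-monotonicity needs proof. Let $v$ be a unit vector. Outside the support of $q$ we have $\langle v,\Phi'v\rangle=1$.

On the support, write $v=(v_r,v_\theta,v_w)$ in the orthonormal cylindrical frame. Then

$$\langle v,\Phi'v\rangle=1-v_w\big(v_r\,\partial_rq+v_\theta\,r^{-1}\partial_\theta q+v_w\,\partial_wq\big).$$

We have $|\partial_rq|\le1.65$ and $|\partial_wq|\le0.03$. Since $\chi(r)\le1.1r$, we also have $|r^{-1}\partial_\theta q|\le2m$.

Suppose that

$$\langle v,\Phi\rangle=rv_r-\omega rv_\theta+(w-q)v_w=0.$$

Then $|v_\theta|\le K_0/\omega$, where $K_0$ is the maximum of $1+(|w|+3)/r$ over $\operatorname{supp}\chi\times\operatorname{supp}\psi$. Put $\omega_0=50K_0$. Using $|v_rv_w|\le1/2$, we obtain

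$$\langle v,\Phi'v\rangle\ge1-0.825-0.04-0.03>0.1.$$

By compactness, there is $\delta\in(0,1)$ such that $\langle v,\Phi'(x)v\rangle\ge\delta$ whenever $\|v\|=1$ and $|\langle v,\Phi x\rangle|\le\delta$.

Let $h(t)=\langle v,\Phi(x+tv)\rangle$ and suppose $h(0)\ge0$. The preceding statement gives $h(t)\ge\delta\min\{t,1\}$ for $t\ge0$. Since $|q|\le3$, (6) also gives $h(t)\ge t-6$. Hence $h(t)\ge\delta t/12$ for all $t\ge0$, as required. □

We test $\Phi$ on the closed zigzag with vertices $x_j$, $j\in\mathbb Z/2m\mathbb Z$, given by

$$x_j=\big(e^{ij\pi/m},\ \tfrac34(-1)^j\big),\qquad\Phi x_j=\big((1-i\omega)e^{ij\pi/m},\ -\tfrac34(-1)^j\big).\tag{7}$$

**Theorem 3.5** *Let $E$ be a real Banach space with $\dim E\ge3$. Each of the following properties is realized by a pseudo-monotone operator $\mathcal F:E\to E^*$ that is $C^\infty$, Lipschitz and sequentially weak-to-norm continuous, and that satisfies $\mathcal F0=0$.*

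*(i) There are four points on which no positive weights make $\mathcal F$ monotone. In particular, $\mathcal F\notin\overline{\mathcal R}(E)$.*

*(ii) For a prescribed $\varepsilon\in(0,1)$, there is a finite set $Y$ on which $\mathcal F$ does not vanish, such that every monotone $M:Y\to E^*$ and every $g:Y\to(0,\infty)$ satisfy*

$$\max_{y\in Y}\frac{\|\mathcal Fy-g(y)My\|}{\|\mathcal Fy\|}\ge1-\varepsilon.\tag{8}$$

*Proof* By the Hahn–Banach theorem, choose a biorthogonal system $(e_k,f_k)_{k=1}^3$ in $E\times E^*$ with $\|e_3\|=\|f_3\|=1$. Take $\omega=\omega_0m$ and set

$$Px=\big(\langle x,f_1\rangle+i\langle x,f_2\rangle,\ m^{3/2}\langle x,f_3\rangle\big),\qquad\mathcal F=P^*\Phi P.$$

Since $P$ has finite rank, Lemma 3.4 and Remark 1 give the stated regularity and pseudo-monotonicity. The points

$$y_j=\cos\frac{j\pi}m\,e_1+\sin\frac{j\pi}m\,e_2+\frac34(-1)^jm^{-3/2}e_3$$

satisfy $Py_j=x_j$. Consequently $\langle y_k-y_j,\mathcal Fy_j\rangle=\langle x_k-x_j,\Phi x_j\rangle$.

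(i) Take $m=2$. From (7),

$$\langle x_{j-1}-x_j,\Phi x_j\rangle=\omega+\tfrac18,\qquad\langle x_{j-1}-x_j,\Phi x_{j-1}\rangle=\omega-\tfrac18.$$

Thus $y_0,y_3,y_2,y_1,y_0$ is a cycle with ratio $\big((8\omega+1)/(8\omega-1)\big)^4>1$. Remark 2 applies.

(ii) Let $Y=\{y_j\}$ and $d_j=y_{j+1}-2y_j+y_{j-1}$. As $m\to\infty$, uniformly in $j$,

$$d_j=-3(-1)^jm^{-3/2}e_3+O(m^{-2}),\qquad\mathcal Fy_j=-\tfrac34(-1)^jm^{3/2}f_3+O(m).$$

For large $m$, therefore, neither vector vanishes, and

$$\langle d_j,\mathcal Fy_j\rangle\ge(1-\varepsilon)\|d_j\|\,\|\mathcal Fy_j\|\quad\text{for all }j.\tag{9}$$

If $M$ is monotone on $Y$, summation by parts gives

$$\sum_j\langle d_j,My_j\rangle=-\sum_j\langle y_{j+1}-y_j,My_{j+1}-My_j\rangle\le0.$$

So $\langle d_j,My_j\rangle\le0$ for some $j$. For this $j$,

$$\|d_j\|\,\|\mathcal Fy_j-g(y_j)My_j\|\ge\langle d_j,\mathcal Fy_j-g(y_j)My_j\rangle\ge\langle d_j,\mathcal Fy_j\rangle.$$

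Combining this with (9) proves (8). □

**Remark 3** Both parts are optimal. Proposition 3.3 (i) shows that four points cannot be replaced by three. The choice $M=0$ makes the left side of (8) equal to $1$. In a Hilbert space, (8) says that at some point of $Y$ a monotone operator either vanishes or makes an angle of at least $\arcsin(1-\varepsilon)$ with $\mathcal F$.

One consequence concerns anchoring. For $\mathcal F=gM$, the weights $\alpha(x)=tg(x)$, $t>0$, preserve pseudo-monotonicity for every anchor. Outside $\overline{\mathcal R}(C)$, no small weight function does.

**Corollary 3.6** *Assume (H1) and (H2), let $E$ be smooth, and suppose $\mathcal F\notin\overline{\mathcal R}(C)$. There is $\alpha_0>0$ such that, for every function $\alpha:C\to(0,\alpha_0]$, the operator*

$$x\mapsto\mathcal Fx+\alpha(x)(Jx-u^*)$$

*fails to be pseudo-monotone for some $u^*\in E^*$.*

*Proof* By Theorem 3.2, $\mathcal F$ has a bad cycle. For small $\alpha_0$, it remains bad for $\mathcal F+\alpha J$. Hence $T=\alpha^{-1}\mathcal F+J$ is not monotone, and $\langle y-x,Tx\rangle>\langle y-x,Ty\rangle$ for some $x,y\in C$. As in [2], choose $u^*$ with $\langle y-x,u^*\rangle$ strictly between these two numbers. Then $\alpha(T-u^*)$ violates (4). □

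Next we show that bad cycles are typical. The following lemma inserts a small zigzag into an arbitrary cycle.

**Lemma 3.7** *Let $d\ge2$, and let $M:\mathbb R^d\to\mathbb R^d$ be $C^\infty$ with $\langle v,M'(x)v\rangle\ge\mu\|v\|^2$, where $\mu>0$. Suppose $M$ has a cycle in an open set $U$. Then $M$ is a uniform limit of $C^\infty$ pseudo-monotone operators that have a bad cycle in $U$.*

*Proof* Let $x_0,\dots,x_N=x_0$ be the cycle, with ratio $\rho_0>0$. After a rigid motion and multiplication of $M$ by a positive constant, assume that $x_0=0$ and $M0=e_d$, the last coordinate vector. Let $L$ be a Lipschitz constant of $M$ on the unit ball, and put $a=\partial_1M_1(0)\ge\mu$.

Choose $\tau\in(0,1)$ with $\tau(6+12L)<\mu$, and set $c=\tau^2/(2a)\in(0,1)$. Then choose an integer $k$ with

$$\rho_0\Big(\frac{1+c}{1-c}\Big)^k>1.\tag{10}$$

Write $x=(x',x_d)$. Choose smooth functions $\kappa:\mathbb R^{d-1}\to[0,1]$ and $b:\mathbb R\to[-1,1]$ such that- $\kappa=1$ on the unit ball, $\kappa=0$ outside the ball of radius $2$, and $\|\nabla\kappa\|\le2$;
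- $b$ is supported in $[-1,k+1]$, $|b'|\le4$, and $b(j)=(-1)^j$ for $0\le j\le k$.

For small $\ell>0$, put

$$\mathcal G=M+W,\qquad Wx=\tau\ell\,\kappa(x'/\ell)\,b(x_d/\ell^2)\,e_1.$$

Then $\|W\|_\infty\le\ell$.

We first check pseudo-monotonicity. For small $\ell$, on the support of $W$ we have $\|x\|\le3\ell$, and so $\|\mathcal Gx-e_d\|\le(3L+1)\ell$. A unit vector $v$ orthogonal to $\mathcal Gx$ therefore has $|v_d|\le(3L+1)\ell$. It follows that

$$|\langle v,W'(x)v\rangle|\le2\tau+4\tau|v_d|/\ell\le\tau(6+12L)<\mu.$$

Outside the support of $W$ we have $\mathcal G'=M'$. By Lemma 2.4, $\mathcal G$ is pseudo-monotone.

Now take

$$y_j=-(-1)^j\frac{\tau\ell}{2a}\,e_1+j\ell^2e_d,\qquad0\le j\le k.$$

Since $\tau<a$, the cutoff $\kappa$ equals $1$ at these points. As $\ell\to0$ with $k$ fixed,

$$(\mathcal Gy_j)_1=(-1)^j\frac{\tau\ell}2+O(\ell^2),\qquad(\mathcal Gy_j)_d=1+O(\ell).$$

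Hence, for $0\le j<k$,

$$\begin{aligned}\langle y_{j+1}-y_j,\mathcal Gy_j\rangle&=(1+c)\ell^2+O(\ell^3),\\ \langle y_{j+1}-y_j,\mathcal Gy_{j+1}\rangle&=(1-c)\ell^2+O(\ell^3).\end{aligned}$$

All the $y_j$ tend to $x_0$, and $\mathcal G\to M$ uniformly. Thus $y_0,\dots,y_k,x_1,\dots,x_{N-1},y_0$ is a cycle of $\mathcal G$ in $U$ for small $\ell$. Its ratio tends to the left side of (10), so it is eventually bad. □

Under (H3), let $\mathcal P(C)$ be the set of continuous pseudo-monotone operators on $C$, with the uniform metric.

**Theorem 3.8** *Assume (H3). The set $\mathcal P(C)\cap\overline{\mathcal R}(C)$ is closed in $\mathcal P(C)$, and*

*(i) if $d=1$, it is all of $\mathcal P(C)$;*

*(ii) if $d=2$, it is a proper subset with nonempty interior;*

*(iii) if $d\ge3$, it is nowhere dense.*

*Proof* Closedness follows from the definition. Part (i) follows from Proposition 3.3 (ii).

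For the other parts, observe that a smooth closed curve $\gamma$ with $\langle\dot\gamma,M\gamma\rangle>0$ gives a cycle of a continuous operator $M$. Any sufficiently fine inscribed polygon will do.

(ii) By Proposition 3.3 (iii), every nonzero constant operator is an interior point. On the other hand, let $p\in\operatorname{int}C$ and $Mz=(1+i)(z-p)$. Small circles around $p$ give cycles of $M$. Lemma 3.7 then supplies a member of $\mathcal P(C)$ with a bad cycle.

(iii) By Theorem 3.2, it suffices to approximate each operator $gM$ from part (iv) of that theorem by members of $\mathcal P(C)$ with a bad cycle. Since $g$ is bounded and positive, it suffices to approximate $M$. By Lemma 3.7, we only need to create a cycle in $\operatorname{int}C$ by adding to $M$ an arbitrarily small skew affine map. We use the classical link between non-integrability and cycles (compare [12]).

The map $M$ is injective, so it is nonzero at some interior point of $C$. Choose coordinates in which this point is $0$ and $M0=\nu e_d$ with $\nu>0$. Adding an arbitrarily small multiple of $(-x_2,x_1,0,\dots,0)$, and reversing $e_2$ if necessary, we may assume that

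$$\Omega:=\tfrac12\big(\partial_1M_2(0)-\partial_2M_1(0)\big)>0.$$

Let $\xi(t)=\cos t\,e_1+\sin t\,e_2$. The mean of $\langle\dot\xi,M'(0)\xi\rangle$ over a period is $\Omega$. Hence there is a periodic function $\zeta$ with

$$\nu\dot\zeta=\Omega-\langle\dot\xi,M'(0)\xi\rangle.$$

Since $d\ge3$, $\dot\xi$ is orthogonal to $e_d$. The closed curve $\gamma=r\xi+r^2\zeta e_d$ therefore satisfies

$$\langle\dot\gamma,M\gamma\rangle=\Omega r^2+O(r^3).$$

For small $r>0$, this is positive and the curve lies in $\operatorname{int}C$. □

## 4 Illustrations

### 4.1 Test problems

**Example 4.1** Every example in [24] belongs to $\overline{\mathcal R}(C)$. Examples 4.1 and 4.4 of that paper and its deblurring operator are monotone. Its Examples 2.6 and 4.3 have the form (3). Its Example 4.2 is a pseudo-monotone gradient, so Proposition 3.3 (ii) applies.

By contrast, let $C$ be a closed ball about $0$ containing the points $y_j$ of Theorem 3.5. The operators of that theorem satisfy assumptions (A1)–(A5) of [24] and lie outside $\overline{\mathcal R}(C)$.

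### 4.2 The Frank–Wolfe method

For a compact convex set $C\subset\mathbb R^d$, the Frank–Wolfe method for (1) is

$$b_n\in\operatorname*{argmin}_{s\in C}\langle s,\mathcal Fp_n\rangle,\qquad p_{n+1}=p_n+\gamma_n(b_n-p_n),\qquad\gamma_n\in(0,1].\tag{11}$$

It includes Hammond's generalized fictitious play [10]. Hough [11] proved that the iterates approach the solution set if $\mathcal F$ is monotone and $C^1$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$. Positive factors do not change (11), so the same holds for every positive multiple of such an operator.

We now turn the bad cycle of Theorem 3.5 (i) into an attracting polygon. Such polygons are known in non-monotone games from Shapley [23] and Gaunersdorfer and Hofbauer [9]. The new point is that strong pseudo-monotonicity does not exclude them.

**Theorem 4.2** *Take $m=2$ and $\omega$ sufficiently large in (6). There are a tetrahedron $C\subset\mathbb R^3$, a nonempty open set $O\subset C$ and $\bar\gamma>0$ with the following properties.*

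*(i) The only solution of the VIP for $\Phi$ on $C$ is $0$.*

*(ii) If $p_0\in O$ and $0<\gamma_n\le\bar\gamma$ for all $n$, then every sequence generated by (11) with $\mathcal F=\Phi$ satisfies $\|p_n\|\ge1/2$ for all $n$.*

*Proof* Write $z=\xi+i\eta$ and let $Q(\xi,\eta,w)=(-\eta,\xi,-w)$. The map $Q$ is orthogonal and commutes with $\Phi$. The points (7) are $x_j=Q^jx_0$, with $x_0=(1,0,\frac34)$.

Put $\beta=4\omega-\frac12$ and

$$s_j=x_{j+1}+\beta(x_{j+1}-x_j)=Q^js_0,\qquad s_0=\big(\tfrac12-4\omega,\ \tfrac12+4\omega,\ -6\omega\big).$$

Let $C=\operatorname{conv}\{s_0,s_1,s_2,s_3\}$. This is a $Q$-invariant tetrahedron with centroid $0$. Applying $x_{j+1}=(s_j+\beta x_j)/(1+\beta)$ four times shows that each $x_j$ is an interior point. Since $\Phi0=0$, strong pseudo-monotonicity gives (i).

**Step 1. The minimizing vertex.** Define

$$\sigma_j(x)=\langle s_{j-1}-s_j,\Phi x\rangle=\sigma_0(Q^{-j}x).$$

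Direct computation gives

$$\sigma_0(x)=(8\omega^2-1)\eta+9\omega\xi+12\omega(w-q),\tag{12}$$

$$\langle s_2-s_0,\Phi x\rangle=(8\omega^2-1)(\xi+\eta)+9\omega(\xi-\eta).\tag{13}$$

In particular, $\sigma_j(x_j)=0$.

Both $x_0-x_{-1}$ and $x_1-x_0$ have $\eta$-component $1$, and $q$ does not depend on $\omega$. So the derivative of $\sigma_0$ in either direction is $8\omega^2+O(\omega)$, uniformly in $x$. Fix $\omega\ge2\omega_0$ so large that these derivatives are positive and (13) is positive on $[x_0,x_1]$. By symmetry, $\sigma_1$ has positive derivative in the directions $x_1-x_0$ and $x_2-x_1$.

On $[x_0,x_1]$, the vector $s_0-x$ is a positive multiple of $x_1-x_0$, and $\|x\|\ge1/\sqrt2$. Hence this segment has a convex open neighborhood $U\subset C$ in which

- $\|x\|\ge1/2$ and (13) is positive;
- $\sigma_0$ and $\sigma_1$ have positive derivative in the direction $s_0-x$.

Let $x\in U$ with $\sigma_0(x)>0$. The set of minimizers in (11) is then $\{s_0\}$ if $\sigma_1(x)<0$, and $[s_0,s_1]$ if $\sigma_1(x)=0$.

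Also, $s_1-x_1$ is a positive multiple of $x_2-x_1$. By continuity, there is an open ball $V\subset U$ about $x_1$ such that

$$\sigma_1'(x)(s-x')>0\quad\text{for all }x,x'\in V,\ s\in[s_0,s_1].\tag{14}$$

**Step 2. The return map.** Let $p$ be near $x_0$. By the implicit function theorem, $[p,s_0]$ meets $\{\sigma_1=0\}$ near $x_1$ at a point

$$p^*=s_0+\vartheta(p)(p-s_0),$$

where $\vartheta$ is smooth and $\vartheta_0:=\vartheta(x_0)=\beta/(1+\beta)<1$. Put $R(p)=Q^{-1}p^*$. Then $R(x_0)=x_0$ and $\sigma_0\circ R=0$. We claim that $R'(x_0)$ has spectral radius less than $1$.

Since $\chi(r)=r$ near $1$, we have $\nabla q(x_0)=(\frac32,0,0)$. Put $y=w-\frac34\xi$. By (12), the range of $R'(x_0)$ lies in the plane

$$H=\ker\sigma_0'(x_0)=\{\eta=-ky\},\qquad k=\frac{12\omega}{8\omega^2-1}>0.$$

We use $(\xi,y)$ as coordinates on $H$.

The linear functionals $\ell_1=\xi+\eta$ and $\ell_2=w-\frac34(\xi-\eta)$ vanish on $x_0-s_0$. For $h\in H$ and $\tilde h=R'(x_0)h$, differentiating the formula for $p^*$ therefore gives

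$$\ell_i(Q\tilde h)=\vartheta_0\,\ell_i(h),\qquad i=1,2.$$

In coordinates, these equations are

$$\tilde\xi+k\tilde y=\vartheta_0(\xi-ky),\qquad-\big(1+\tfrac34k\big)\tilde y=\vartheta_0\big(1-\tfrac34k\big)y.$$

Thus the eigenvalues of $R'(x_0)$ are $0$, $\vartheta_0$ and $-\vartheta_0(4-3k)/(4+3k)$. This proves the claim.

Consequently there are a norm $|\cdot|_*$ and numbers $c\in(0,1)$, $\delta>0$ such that

$$|R(p)-x_0|_*\le c\delta\quad\text{on }B=\{p:|p-x_0|_*\le\delta\}.\tag{15}$$

We take $\delta$ so small that $B\subset U$ and $p^*\in V$ for all $p\in B$. The set $B^+=\{p\in B:\sigma_0(p)>0\}$ has nonempty interior, which we take as $O$.

**Step 3. The iterates.** Let $D=\operatorname{diam}C$. By (15) and compactness of $B$, we can choose $\bar\gamma\in(0,1)$ such that

$$p\in B,\quad\|p'-p^*\|\le\bar\gamma D\quad\Longrightarrow\quad p'\in V\cap QB.\tag{16}$$

Suppose an iterate $p$ lies in $B^+$. The segment $[p,p^*]$ lies in $U$. By Step 1, $\sigma_0>0$ on this segment, and $\sigma_1<0$ on it except at $p^*$. The subsequent iterates therefore move along the segment toward $s_0$. If they never reach $p^*$, they remain in $U$ forever.

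Otherwise, either a step passes $p^*$, or an iterate equals $p^*$ and the next step is directed toward a point of $[s_0,s_1]$. In both cases the resulting iterate $p'$ satisfies $\|p'-p^*\|\le\bar\gamma D$. By (16) and (14), $p'\in QB$ and $\sigma_1(p')>0$. That is, $p'\in QB^+$.

Since $\Phi$ commutes with $Q$ and $QC=C$, the argument repeats. All iterates remain in $\bigcup_jQ^jU$, which proves (ii). □

**Remark 4** Theorem 4.2 covers the step-sizes $\gamma_n=1/(n+n_0)$ for large $n_0$, with any rule for breaking ties. On the same problem, Tseng's method with a sufficiently small constant step-size converges [4].

## 5 Conclusions

Continuous pseudo-monotone operators agree with rescaled monotone operators on any three points, but not always on four. In every Banach space of dimension at least three, they can lie at relative distance arbitrarily close to $1$ from all rescaled monotone operators. On finite-dimensional convex bodies of dimension at least three, an open dense set of them cannot be approximated by rescaled monotone operators. The Frank–Wolfe example shows that even a method that ignores positive factors can fail to carry over from monotone to pseudo-monotone problems.

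We have not determined the largest relative distance in the plane. We also leave open whether Theorem 3.8 (iii) holds for the uniform topology in infinite dimensions.
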